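\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Fix}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\tr}{^\intercal}
\newcommand{\barx}{\overline{x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Global Error Bounds and Sharp Convergence Rates for Piecewise Linear Operators Without Hoffman Constants}
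\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On piecewise linear-quadratic problems, gradient descent, ADMM, and Douglas--Rachford are fixed-point iterations (FPI) of piecewise linear averaged operators. Van Treek, Pe\~na, Vera, and Zuluaga showed that these operators satisfy an error bound near their fixed points, with a constant given by relative Hoffman constants. We strengthen this to a global error bound whose constant is the largest norm of the pseudoinverse of a piece of the residual operator. Once the residual is below an explicit threshold $\delta$, every step of the FPI contracts at least as much as the slowest affine piece does, with no uniqueness or nondegeneracy assumption. From initial distance $D$, the threshold is reached in $k_0+\lceil 2D/\delta\rceil$ steps, where $k_0$ depends only on the matrices of the pieces and the averaging parameter. The classical estimate is of order $D^2/\delta^2$. We show that these bounds are tight and compute them for ADMM on linear and quadratic optimization problems. In the quadratic case this also corrects an earlier bound.
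\end{abstract}

\section{Introduction.}

Many first-order optimization methods generate their iterates by the \emph{fixed-point iteration} (FPI) $x_{k+1}=F(x_k)$ of an operator $F:\R^n\to\R^n$, and recover optimal solutions from the set $\Fix_F:=\{x:F(x)=x\}$. The operator is typically \emph{nonexpansive}, that is, $1$-Lipschitz in the Euclidean norm. It is usually also \emph{$\alpha$-averaged}, that is, $F=(1-\alpha)I+\alpha N$ with $0<\alpha<1$ and $N$ nonexpansive. Progress is measured by the \emph{residual operator}
\[
G:=I-F .
\]
For linear optimization (LO), convex quadratic optimization (QO), and more generally piecewise linear-quadratic (PLQ) optimization, the operator is \emph{piecewise linear}. This means that there are finitely many polyhedra $P_j$ covering $\R^n$ such that
\begin{equation}\label{eq:pieces}
G(x)=G_j(x):=M_jx-v_j\quad\text{for all }x\in P_j .
\end{equation}

\begin{example}[Gradient descent for PLQ functions]\label{ex:gd}
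Let $f:\R^n\to\R$ be convex and differentiable, and quadratic with Hessian $Q_j$ on each of finitely many full-dimensional polyhedra covering $\R^n$. Let $\mu$ and $L$ be the smallest and largest positive eigenvalues of the matrices $Q_j$, which may be singular. Then $F(x)=x-\frac1L\nabla f(x)$ is $\frac12$-averaged and piecewise linear, with $M_j=Q_j/L$.
\end{example}

If $F$ is averaged and $\Fix_F\ne\emptyset$, the FPI converges to a fixed point and $\|G(x_k)\|=O(D/\sqrt k)$, where $D=\dist(x_0,\Fix_F)$~\cite{BC}. This estimate cannot be improved uniformly, even over linear operators~\cite{GY}. Linear convergence follows from the \emph{error-bound condition}
\begin{equation}\label{eq:EB}
\dist(x,\Fix_F)\le R\quad\text{implies}\quad\dist(x,\Fix_F)\le K_F\|G(x)\| .
\end{equation}
That piecewise linear operators satisfy such a condition goes back to Robinson~\cite{Rob}; see also~\cite{Lins}. The main result of van Treek, Pe\~na, Vera, and Zuluaga~\cite{TPVZ} quantifies it through the relative Hoffman constants~\cite{PVZ}
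\[
H(G_j|P_j):=\sup_{x\in P_j,\ G_j(x)\neq0}\frac{\dist(x,G_j^{-1}(0)\cap P_j)}{\|G_j(x)\|}.
\]

\begin{theorem}[Local error bound {\cite[Thms.~2 and~4]{TPVZ}}]\label{thm:old}
Let $F$ be piecewise linear with $\Fix_F\neq\emptyset$. For all sufficiently small $R$, condition~\eqref{eq:EB} holds with $K_F=\max\{H(G_j|P_j):P_j\cap\Fix_F\ne\emptyset\}$. If $F$ is $\alpha$-averaged, then $\dist(x_k,\Fix_F)$ eventually decreases at the rate $\big(1-\frac{1-\alpha}{\alpha K_F^2}\big)^{1/2}$.
\end{theorem}

This theorem has three limitations. Its constant depends on the position of each polyhedron relative to the fixed points. It says nothing outside a small neighborhood of $\Fix_F$. Finally, its rate can be far from the true one: in Example~\ref{ex:gd} with a single piece, it gives $(1-\mu^2/L^2)^{1/2}$ instead of $1-\mu/L$.

\subsection*{Contributions.}

We remove these limitations by using nonexpansiveness already in the proof of the error bound. Let $M_j^\dagger$ be the Moore--Penrose pseudoinverse of $M_j$, let $K=\max_j\|M_j^\dagger\|$, and call the least-squares residual $\ell_j=\min_{x\in\R^n}\|M_jx-v_j\|$ the \emph{level} of piece $j$. Our main result (Theorem~\ref{thm:main}) implies that for \emph{every} $x\in\R^n$,
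\begin{equation}\label{eq:intro}
\dist\big(x,\{y:\|G(y)\|\le\ell\}\big)\le K\sqrt{\|G(x)\|^2-\ell^2},
\end{equation}
where $\ell$ is the largest level not exceeding $\|G(x)\|$. Neither $K$ nor the levels involve the polyhedra, and fixed points need not exist. Below a threshold $\delta$, which is at least the smallest positive level, we obtain $\dist(x,\Fix_F)\le K\|G(x)\|$. There Theorem~\ref{thm:main} also gives a mean-value formula that implies the error bound of Theorem~\ref{thm:old} for every nonexpansive operator. The constant $K$ is the smallest one valid for all shifted operators $F+y$ that have fixed points (Proposition~\ref{prop:sharp}).

We then describe the whole run of the FPI. Let $\rho$ be the largest contraction factor of a matrix $I-M_j$ on $\range(M_j)$. We show (Theorem~\ref{thm:linear}) that $\|G(x_k)\|<\delta$ implies
\[
\dist(x_{k+1},\Fix_F)\le\rho\dist(x_k,\Fix_F)\quad\text{and}\quad\|G(x_{k+1})\|\le\rho\|G(x_k)\|,
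\]
however often the iterates change pieces. The same rate eventually holds for the distance to the limit (Corollary~\ref{cor:seq}), for which the rate in~\cite[Thm.~2]{TPVZ} is $1-\Theta(K_F^{-4})$. For the initial phase we prove (Theorem~\ref{thm:global})
\[
\|G(x_k)\|\le\frac{2D}{k-k_0}\quad\text{for all }k>k_0,
\]
where $k_0=O\big((1+K^2)\log(2+K)\big)$ for fixed $\alpha$. The dimension, the number of pieces, and the vectors $v_j$ do not enter $k_0$. After this delay, whose size is asymptotically optimal, the unmodified FPI has the same order of convergence as the Halpern iteration~\cite{Lieder}.

The closest earlier rate results concern particular algorithms. Nishihara, Jegelka, and Jordan~\cite{NJJ} bound the rate of alternating projections between two polyhedra by the worst rate over pairs of faces, and suggest extending their analysis to Douglas--Rachford (DR). Example~\ref{ex:polyhedra} gives such an extension. The local analyses of ADMM and DR in~\cite{Boley,LFP} wait until the iterates settle in one piece, and assume uniqueness or nondegeneracy. For the primal-dual hybrid gradient method (PDHG) on LO, Lu and Yang~\cite{LY} bound the identification time without nondegeneracy. Liu, Lu, and Ge~\cite{LLG} prove that PDHG then stays in one piece, which gives a spectral local rate. The bound in~\cite{LY} is quadratic in the inverse of a nondegeneracy margin. Corollary~\ref{cor:total} is linear in the inverse of the analogous margin, at the price of the additive term $k_0$. It applies to PDHG, which is $\frac12$-averaged for a suitable inner product~\cite{HY}.

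For ADMM on LO in standard form, we express $K$, $\rho$, and $k_0$ exactly in terms of bases (Theorem~\ref{thm:LP}). Related basis formulas appear in~\cite{CCGP} for right-hand side perturbations, and in~\cite{Xiong} for restarted PDHG with a unique optimum. For totally unimodular problems with integer data we obtain $2\sqrt n D+O(mn\log(n/\varepsilon))$ iterations. The size of the data thus enters additively, whereas it multiplies the logarithm in the bound of~\cite{Hinder} for restarted PDHG, whose iterations are cheaper. A more elaborate first-order method has polylogarithmic dependence on this size~\cite{CHTV}. For QO, we show that the bound of~\cite[Thm.~7]{TPVZ} can fail for a singular objective, and we prove a replacement (Theorem~\ref{thm:QP}).

Section~\ref{sec:EB} proves the error bound and Section~\ref{sec:rates} the convergence rates. Section~\ref{sec:opt} treats ADMM and DR, and Section~\ref{sec:final} discusses the scope of the results.

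\section{Error bounds for piecewise linear operators.}\label{sec:EB}

Throughout, $F$ is nonexpansive and piecewise linear as in~\eqref{eq:pieces}. We discard the polyhedra with empty interior. The remaining ones still cover $\R^n$, since their union is closed and dense.

We use some elementary facts. The operator $G$ is \emph{monotone}: $(G(x)-G(y))\tr(x-y)\ge0$. Each set $G^{-1}(y)$ is convex, being the fixed-point set of the nonexpansive operator $F+y$. For $\tau>0$, the operator $G+\tau I$ is a bijection, because $G(x)+\tau x=u$ is the fixed-point equation of the contraction $(u+F(\cdot))/(1+\tau)$.

Since $P_j$ has an interior point, $\|I-M_j\|\le1$. A matrix of norm at most one has the same fixed vectors as its transpose, so $\Null(M_j)=\range(M_j)^\perp$. Hence $\Pi_j:=M_jM_j^\dagger=M_j^\dagger M_j$ is the orthogonal projection onto $\range(M_j)$, and
\begin{equation}\label{eq:resolvent}
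(M_j+\tau I)^{-1}=\tau^{-1}(I-\Pi_j)+M_j^\dagger+O(\tau)\quad\text{as }\tau\downarrow0 .
\end{equation}

\begin{definition}[Constants of the pieces]\label{def:const}
For each $j$ let
\[
K_j:=\|M_j^\dagger\|,\quad
\rho_j:=\|(I-M_j)\Pi_j\|,\quad
\omega_j:=\tfrac12\|M_j^\dagger-(M_j^\dagger)\tr\|,\quad
\ell_j:=\|(I-\Pi_j)v_j\| .
\]
Let $K$, $\rho$, $\omega$ be the maxima of $K_j$, $\rho_j$, $\omega_j$ over all $j$. Put $\epsilon_j:=\min_{x\in P_j}\|G(x)\|$ and $\cJ(r):=\{j:\epsilon_j\le r\}$. Let $K(r)$, $\rho(r)$, $\ell(r)$ be the maxima of $K_j$, $\rho_j$, $\ell_j$ over $j\in\cJ(r)$. The \emph{threshold} of $F$ is
\[
\delta:=\min\{\epsilon_j:\ell_j>0\},\quad\text{with }\min\emptyset=\infty .
\]
\end{definition}

The minimum defining $\epsilon_j$ is attained because $G(P_j)$ is a polyhedron. Clearly $\omega\le K$, and
\begin{equation}\label{eq:level}
\|G(x)\|^2=\|\Pi_jG(x)\|^2+\ell_j^2\quad\text{for all }x\in P_j .
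\end{equation}
Thus $\ell_j\le\epsilon_j$, $\ell(r)\le r$, and $\delta\ge\min\{\ell_j:\ell_j>0\}>0$. Moreover, $\ell(r)=0$ exactly when $r<\delta$.

We also need the local model of $G$ at a point $x$. Choose $\eta>0$ such that every $P_j$ within distance $\eta$ of $x$ contains $x$. The directional derivative $G'_x$ then satisfies
\begin{equation}\label{eq:tangent}
G(x+d)=G(x)+G'_x(d)\quad\text{whenever }\|d\|\le\eta .
\end{equation}
It is piecewise linear: for each $P_j$ containing $x$, it equals $d\mapsto M_jd$ on the tangent cone of $P_j$ at $x$. By positive homogeneity, $I-G'_x$ is nonexpansive, and it is $\alpha$-averaged if $F$ is.

The following lemma lets us move the residual at a cost that does not depend on the polyhedra.

\begin{lemma}\label{lem:direction}
For all $x,u\in\R^n$ there are indices $i,j$ with $x\in P_i\cap P_j$ such that
\[
G(x+tM_i^\dagger\Pi_ju)=G(x)+t\Pi_ju\quad\text{for all sufficiently small }t\ge0 .
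\]
\end{lemma}

\begin{proof}
Let $d_\tau$ solve $G'_x(d_\tau)+\tau d_\tau=u$. Along some sequence $\tau\downarrow0$, the points $d_\tau$ lie in the tangent cone of a single $P_j\ni x$, so $d_\tau=(M_j+\tau I)^{-1}u$. By~\eqref{eq:resolvent}, $G'_x(d_\tau)=u-\tau d_\tau\to h:=\Pi_ju$. The range of $G'_x$ is a finite union of polyhedral cones, hence closed. Therefore $h=G'_x(\bar d)$ for some $\bar d$.

Now let $d_\tau$ instead solve $G'_x(d_\tau)+\tau d_\tau=h$. As before, $d_\tau=(M_i+\tau I)^{-1}h$ along a sequence, for a single $P_i\ni x$. Monotonicity of $G'_x$ gives $-\tau d_\tau\tr(d_\tau-\bar d)\ge0$, so $\|d_\tau\|\le\|\bar d\|$. By~\eqref{eq:resolvent}, this forces $(I-\Pi_i)h=0$ and $d_\tau\to M_i^\dagger h$. Hence $G'_x(M_i^\dagger h)=h$, and~\eqref{eq:tangent} finishes the proof.
\end{proof}

We can now prove the main result. Part (i) combines Lemma~\ref{lem:direction} with the usual slope argument for error bounds~\cite{Ioffe}. Part (ii) shrinks the residual along a ray, as in Katzenelson's method for piecewise linear equations~\cite{Katz}. Lemma~\ref{lem:direction} is what carries this path through singular pieces.

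\begin{theorem}[Global error bound]\label{thm:main}
Let $F$ be nonexpansive and piecewise linear. Let $x\in\R^n$, $g=G(x)$, and $r=\|g\|$.
\begin{enumerate}[label=(\roman*)]
\item The set $\{y:\|G(y)\|\le\ell(r)\}$ is nonempty, and
\[
\dist\big(x,\{y:\|G(y)\|\le\ell(r)\}\big)\le K(r)\sqrt{r^2-\ell(r)^2}.
\]
In particular, $r<\delta$ implies $\Fix_F\ne\emptyset$ and $\dist(x,\Fix_F)\le K(r)\|G(x)\|$.
\item Suppose $0<r<\delta$. Let $\cI\subseteq\cJ(r)$ be the set of $j$ such that $tg\in G(P_j)$ for some $t\in(0,1]$. Then there is $z\in\Fix_F$ such that
\[
x-z\in\conv\{M_j^\dagger g:j\in\cI\}\quad\text{and}\quad g\tr(z-z')\ge0\ \text{ for all }z'\in\Fix_F .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We prove the statement with $\ell(r)$ replaced by any $\ell\in[\ell(r),r]$, which also gives~\eqref{eq:intro}. Put $\psi(y):=\max\{0,\|G(y)\|^2-\ell^2\}^{1/2}$ and fix $K'>K(r)$. Let $y$ minimize the continuous coercive function $K'\psi(\cdot)+\|\cdot-x\|$. Comparison with $x$ gives
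\begin{equation}\label{eq:compare}
K'\psi(y)+\|y-x\|\le K'\psi(x).
\end{equation}
In particular $\|G(y)\|\le r$, so every piece containing $y$ has its index in $\cJ(r)$.

Suppose $\psi(y)>0$. Apply Lemma~\ref{lem:direction} at $y$ with $u=-G(y)$, and put $h=\Pi_ju$ and $d=M_i^\dagger h$. Then $\|d\|\le K(r)\|h\|$, and $\|h\|\ge\psi(y)$ by~\eqref{eq:level}. For small $t\geq 0$,
\[
\psi(y+td)^2=\psi(y)^2-(2t-t^2)\|h\|^2 .
\]
So the derivative of the minimized function at $y$ in the direction $d$ is at most
\[
-K'\|h\|^2/\psi(y)+\|d\|\le(K(r)-K')\|h\|<0,
\]
a contradiction. Hence $\psi(y)=0$, and~\eqref{eq:compare} gives $\|y-x\|\le K'\psi(x)$. Let $K'\downarrow K(r)$.

(ii) Let $W:=\conv\{M_j^\dagger g:j\in\cI\}$. Consider the set of $t\in[0,1]$ for which some $y$ satisfies
\[
y\in x-tW,\qquad G(y)=(1-t)g,\qquad g\tr(y-z')\ge0\ \text{ for all }z'\in\Fix_F .
\]
For $t<1$, the third condition follows from the second by monotonicity. The set contains $0$, and it is closed because $W$ is compact. Let $t$ be its largest element, with corresponding point $y$.

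Suppose $t<1$. Every piece $P_j$ containing $y$ has $j\in\cI$. Hence $\ell_j=0$, and $\Pi_jg=g$ by~\eqref{eq:level}. Lemma~\ref{lem:direction} with $u=-g$ gives $i\in\cI$ such that $G(y-sM_i^\dagger g)=(1-t-s)g$ for small $s>0$. Since $W$ is convex, $y-sM_i^\dagger g\in x-(t+s)W$. This contradicts the choice of $t$. Thus $t=1$, and we take $z=y$.
\end{proof}

\begin{corollary}[Error-bound condition]\label{cor:EB}
Let $F\ne I$ be nonexpansive and piecewise linear with $\Fix_F\neq\emptyset$. Then~\eqref{eq:EB} holds with $K_F=K$ and $R=K\delta$. For sufficiently small $R$, it holds with
\[
K_F=\max_{j:\,P_j\cap\Fix_F\ne\emptyset}\min\{\|M_j^\dagger\|,\,H(G_j|P_j)\}.
\]
\end{corollary}

\begin{proof}
Let $g=G(x)\neq0$ and $r=\|g\|$. If $r<\delta$, the first claim follows from Theorem~\ref{thm:main}(i). Otherwise $\dist(x,\Fix_F)\le K\delta\le Kr$.

Since $r\le2R$, for small $R$ we have $r<\delta$ and $\cJ(r)=\cJ(0)=\{j:P_j\cap\Fix_F\neq\emptyset\}$. For $j\in\cI$, take $y\in P_j$ with $G(y)=tg$ and $t>0$. Then $t\|M_j^\dagger g\|=\dist(y,G_j^{-1}(0))\le H(G_j|P_j)\,tr$. Also $\|M_j^\dagger g\|\le\|M_j^\dagger\|r$. Apply Theorem~\ref{thm:main}(ii).
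\end{proof}

The next lemma shows that only the pieces of maximal rank are needed to compute our constants.

\begin{lemma}\label{lem:rank}
For every $j$ there is $i$ such that $M_i$ has maximal rank among the pieces, $\epsilon_i\le\epsilon_j$, and $M_j^\dagger=\Pi_jM_i^\dagger\Pi_j$. Moreover, $K_j\le K_i$, $\omega_j\le\omega_i$, and $\rho_j\le\rho_i$.
\end{lemma}

\begin{proof}
The range of a continuous monotone operator on $\R^n$ has convex closure~\cite[Cors.~20.28 and~21.14]{BC}. The set $G(\R^n)$ is a finite union of polyhedra, so it is closed and convex. Let $V$ be the subspace parallel to its affine hull. Every $\range(M_i)$ lies in $V$. If the inclusion is strict, then $G(P_i)$ is nowhere dense in $G(\R^n)$. Hence the sets $G(P_i)$ with $\range(M_i)=V$ cover $G(\R^n)$, and their closed preimages cover $\R^n$.

Take $x\in P_j$ with $\|G(x)\|=\epsilon_j$, and a sequence of open balls in $P_j$ converging to $x$. Each contains a smaller ball that lies in one of these finitely many preimages. So there are an index $i$ with $\range(M_i)=V$ and an open ball $U\subseteq P_j$ such that $G(U)\subseteq G(P_i)$ and $G(x)\in G(P_i)$. In particular $\epsilon_i\le\epsilon_j$.

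For $u\in U$ choose $u'\in P_i$ with $G(u')=G(u)$. The operator $G$ is constant on the segment $[u,u']$, which starts in the interior of $P_j$. Thus $M_j(u'-u)=0$, and
\[
\Pi_ju=\Pi_ju'=\Pi_j\Pi_iu'=\Pi_jM_i^\dagger(M_ju-v_j+v_i).
\]
Differentiating in $u$ and multiplying on the right by $M_j^\dagger$ gives $M_j^\dagger=\Pi_jM_i^\dagger\Pi_j$. The bounds on $K_j$ and $\omega_j$ follow.

Finally, let $u\in\range(M_j)$ and $w=M_i^\dagger M_ju$. Then $\Pi_jw=u$ and $M_iw=M_ju$, so
\[
\|u-M_ju\|^2+\|w-u\|^2=\|w-M_iw\|^2\le\rho_i^2(\|u\|^2+\|w-u\|^2).
\]
As $\rho_i\le1$, we get $\|u-M_ju\|\le\rho_i\|u\|$.
\end{proof}

\begin{example}[Hoffman constants and nonexpansiveness]\label{ex:needed}
Let $\theta>0$ be small. First let $G(x)=(0,x_2)$ on $\R^2$, with the plane cut along the line $x_2=\theta x_1$. The point $(1,\theta)$ shows that the constant in Theorem~\ref{thm:old} is at least $1/\theta$, while $K=1$.

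Next let $G(x)=(\max\{0,\theta x_1+|x_2|\},0)$. All pieces have $v_j=0$ and $\|M_j^\dagger\|\le1$. Yet for $t>0$ the point $(t,0)$ has residual $\theta t$ and distance $t$ from $G^{-1}(0)$. So Theorem~\ref{thm:main} fails if nonexpansiveness is dropped.
\end{example}

\section{Convergence rates for piecewise linear operators.}\label{sec:rates}

In this section $F$ is also $\alpha$-averaged. With $\beta:=\alpha/(1-\alpha)$, this means~\cite[Prop.~4.35]{BC}
\begin{equation}\label{eq:avg}
\|F(x)-F(y)\|^2+\beta^{-1}\|G(x)-G(y)\|^2\le\|x-y\|^2\quad\text{for all }x,y.
\end{equation}
Applying~\eqref{eq:avg} inside a piece with $M_j\ne0$ gives $\rho_j^2\le1-1/(\beta K_j^2)$. Thus $\rho<1$, and $\rho$ is never larger than the rate of Theorem~\ref{thm:old} evaluated at $K_F=K$. It can be much smaller: in Example~\ref{ex:gd}, $K=L/\mu$ and $\rho=1-\mu/L$.

For an FPI sequence we write $g_k:=G(x_k)$ and $r_k:=\|g_k\|$. The sequence $r_k$ is nonincreasing.

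\subsection{Linear convergence.}

\begin{theorem}[The slowest piece bounds the rate]\label{thm:linear}
Let $F$ be $\alpha$-averaged and piecewise linear. Let $x\in\R^n$ and $r=\|G(x)\|$.
\begin{enumerate}[label=(\roman*)]
\item If $r<\delta$, then $\dist(F(x),\Fix_F)\le\rho(r)\dist(x,\Fix_F)$.
\item If $r<\delta$, then $\|G(F(x))\|\le\rho(r)\|G(x)\|$.
\item In all cases, with $\theta:=\big((1-\rho(r)^2)^{-1/2}+(1-\alpha)^{-1/2}\big)^{-2}$,
\[
\|G(F(x))\|^2-\ell(r)^2\le(1-\theta)\big(\|G(x)\|^2-\ell(r)^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g=G(x)$ and $\varrho=\rho(r)$. We may assume $g\ne0$.

(i) Take $\cI$ and $z$ from Theorem~\ref{thm:main}(ii). For $j\in\cI$, the vector $w=M_j^\dagger g$ satisfies $M_jw=g$. Hence $\|w-g\|\le\varrho\|w\|$, that is,
\[
(1-\varrho^2)\|w\|^2\le2g\tr w-\|g\|^2 .
\]
This inequality defines a convex set of vectors $w$, so it holds for $w=x-z$. Let $z'$ be the fixed point closest to $x$. Then $g\tr(x-z')\ge g\tr(x-z)$, and therefore
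\[
\|F(x)-z'\|^2=\|x-z'\|^2-2g\tr(x-z')+\|g\|^2\le\|x-z'\|^2-(1-\varrho^2)\|x-z\|^2\le\varrho^2\|x-z'\|^2 .
\]

(ii) Split $[0,1]$ into finitely many intervals on each of which $x-tg$ lies in a single piece $P_{j(t)}$. Put
\[
m(t):=M_{j(t)}g,\qquad p(t):=\Pi_{j(t)}g,\qquad e(t):=\int_0^tm(s)\,ds=g-G(x-tg).
\]
Since $\|g-m\|\le r$, we have $\|g-e(t)\|=\|(1-t)g+\int_0^t(g-m)\|\le r$. So $j(t)\in\cJ(r)$, and
\begin{equation}\label{eq:piece}
\|g-m\|^2\le\|g-p\|^2+\varrho^2\|p\|^2=r^2-(1-\varrho^2)\|p\|^2 .
\end{equation}
The function $\|e(t)\|^2/t$ tends to $0$ as $t\downarrow0$, and its derivative is $\|m\|^2-\|m-e/t\|^2$. Integration gives the running-variance identity
\begin{equation}\label{eq:variance}
\|G(F(x))\|^2=\|g-e(1)\|^2=\int_0^1\big(\|g-m\|^2-\|m-e/t\|^2\big)\,dt .
\end{equation}
So far we have not used $r<\delta$. Under this assumption $\ell_{j(t)}=0$, so $(I-\Pi_{j(t)})e=g-p$. Since $(I-\Pi_{j(t)})m=0$, we get $\|m-e/t\|\ge\|g-p\|/t\ge\|g-p\|$. By~\eqref{eq:piece}, the integrand in~\eqref{eq:variance} is at most $\varrho^2r^2$.

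(iii) Let $\Delta:=r^2-\|G(F(x))\|^2$. By~\eqref{eq:variance}, $\Delta\ge\int_0^1(r^2-\|g-m\|^2)\,dt$. So~\eqref{eq:piece} gives $\int_0^1\|p\|\,dt\le\sqrt{\Delta/(1-\varrho^2)}$. Averagedness gives $\|m\|^2\le2\alpha\, g\tr m$, hence $r^2-\|g-m\|^2\ge2(1-\alpha)g\tr m\ge0$. Together with $\|g-e\|\le r$, this yields
\[
\|e(t)\|^2\le2g\tr e(t)\le\Delta/(1-\alpha).
\]
Using~\eqref{eq:level} at $x-tg$, we obtain
\begin{align*}
r^2-\ell(r)^2&\le r^2-\|g-e\|^2+\|\Pi_{j(t)}(g-e)\|^2\\
&\le2g\tr e-\|e\|^2+(\|p\|+\|e\|)^2\le\Big(\|p\|+\sqrt{\Delta/(1-\alpha)}\Big)^2 .
\end{align*}
Taking square roots and integrating over $t$ gives $\theta(r^2-\ell(r)^2)\le\Delta$.
\end{proof}

Part (iii) says that the residual can stagnate only near one of the levels $\ell_j$, whether or not $F$ has fixed points. We next give the rate in sequence form. The passage to a homogeneous problem at the limit point follows the approach used for PDHG in~\cite{LY}.

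\begin{corollary}[Rate in sequence form]\label{cor:seq}
Suppose $\Fix_F\ne\emptyset$ and let $\barx=\lim x_k$. Let $\eta>0$ be such that every $P_j$ within distance $\eta$ of $\barx$ contains $\barx$. If $r_k\le\eta/(1+K(0))$, then
\[
\|x_k-\barx\|\le K(0)r_k\le\eta\quad\text{and}\quad\|x_{k+1}-\barx\|\le\rho(0)\|x_k-\barx\| .
\]
\end{corollary}

\begin{proof}
Put $u_k=x_k-\barx$, and let $s$ be the first index with $\|u_s\|\le\eta$. Since $\|u_k\|$ is nonincreasing,~\eqref{eq:tangent} shows that $(u_k)_{k\ge s}$ is an FPI sequence of $I-G'_{\barx}$. This operator has infinite threshold, its pieces have indices in $\cJ(0)$, and its fixed points form a cone $Z$.

For $z\in Z$, $t>0$, and $k\ge s$, we have $\|u_k-tz\|\ge\lim_i\|u_i-tz\|=t\|z\|$. Squaring and letting $t\to\infty$ gives $u_k\tr z\le0$. Hence $\dist(u_k,Z)=\|u_k\|$. Theorems~\ref{thm:main} and~\ref{thm:linear}(i) now give $\|u_k\|\le K(0)r_k$ and $\|u_{k+1}\|\le\rho(0)\|u_k\|$ for $k\ge s$.

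If $s\ge1$, then $\eta<\|u_{s-1}\|\le r_{s-1}+\|u_s\|\le(1+K(0))r_{s-1}$. So the assumption on $r_k$ forces $k\ge s$.
\end{proof}

\subsection{Reaching the threshold.}

Gradients of convex functions are cyclically monotone~\cite{Rock}, whereas residual operators in general are not. The next lemma shows that for piecewise linear operators the defect is at most $\omega$ times an area. Let $\area(a,b):=(\|a\|^2\|b\|^2-(a\tr b)^2)^{1/2}$ be the area of the parallelogram spanned by $a$ and $b$.

\begin{lemma}\label{lem:cyclic}
For all points $y_0,y_1,\dots,y_N$ with $y_N=y_0$,
\[
\sum_{i=0}^{N-1}G(y_{i+1})\tr(y_i-y_{i+1})\le\omega\sum_{i=0}^{N-1}\area\big(G(y_i),G(y_{i+1})\big).
\]
\end{lemma}

\begin{proof}
Fix $\tau>0$. The operator $S=(G+\tau I)^{-1}$ is monotone and piecewise linear, with matrices $W_j=(M_j+\tau I)^{-1}$. The unbounded term in~\eqref{eq:resolvent} is symmetric. Hence $\omega_\tau:=\frac12\max_j\|W_j-W_j\tr\|$ tends to $\omega$ as $\tau\downarrow0$.

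Let $\Phi(a,b):=\int_0^1S(a+t(b-a))\tr(b-a)\,dt$. By monotonicity, $\Phi(a,b)\ge S(a)\tr(b-a)$. Apply Green's theorem on the triangle $\{s,t\ge0,\ s+t\le1\}$ to the form
\[
a\tr S(sa+tb)\,ds+b\tr S(sa+tb)\,dt,
\]
whose coefficients are continuous and piecewise affine. Almost everywhere its curl equals $b\tr(W_j-W_j\tr)a$ for some $j$. This number is unchanged if $b$ is replaced by its component orthogonal to $a$, so it is at most $2\omega_\tau\area(a,b)$. The triangle has area $\frac12$, and therefore
\[
\Phi(0,a)+\Phi(a,b)-\Phi(0,b)\le\omega_\tau\area(a,b).
\]
Put $a_i=G(y_i)+\tau y_i$, so that $S(a_i)=y_i$. When we sum around the cycle, the terms $\Phi(0,a_i)$ cancel. Thus
\[
\sum_ia_{i+1}\tr(y_i-y_{i+1})=\sum_iy_i\tr(a_{i+1}-a_i)\le\sum_i\Phi(a_i,a_{i+1})\le\omega_\tau\sum_i\area(a_i,a_{i+1}).
\]
Let $\tau\downarrow0$.
\end{proof}

\begin{theorem}[Global rate]\label{thm:global}
Let $F$ be $\alpha$-averaged and piecewise linear with $\Fix_F\ne\emptyset$. Put
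\[
\Lambda:=\beta(1+\omega^2)\quad\text{and}\quad k_0:=\big\lceil(1+\Lambda)\log(1+\beta\Lambda)\big\rceil .
\]
For every $x_0\in\R^n$ and every integer $N\ge1$, with $D=\dist(x_0,\Fix_F)$,
\begin{equation}\label{eq:global}
\|G(x_{k_0+N})\|\le\frac{2D}{\sqrt{N(N+1)}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $z$ be the fixed point closest to $x_0$. Put $b_s:=\|x_s-z\|^2$ and $E_s:=\sum_{k\ge s}r_k^2$. By~\eqref{eq:avg}, $b_s\le D^2$ and $E_0\le\beta D^2$. Lemma~\ref{lem:cyclic}, applied to the cycle $z,x_s,x_{s+1},\dots,x_t,z$, gives
\begin{equation}\label{eq:cycle}
\sum_{k=s}^{t-1}\big(g_k\tr g_{k+1}-\omega\area(g_k,g_{k+1})\big)\le g_s\tr(x_s-z).
\end{equation}
Let $d_k=g_k-g_{k+1}$. Applying~\eqref{eq:avg} to $x_k$ and $x_{k+1}$ gives $\|d_k\|^2\le\beta(r_k^2-r_{k+1}^2)$. By the Cauchy--Schwarz inequality in $\R^2$, the $k$th summand of~\eqref{eq:cycle} satisfies
\begin{align*}
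r_k^2-g_k\tr d_k-\omega\area(g_k,d_k)&\ge r_k^2-\sqrt{1+\omega^2}\,r_k\|d_k\|\\
&\ge\tfrac12r_k^2-\tfrac12(1+\omega^2)\|d_k\|^2\ge\tfrac12r_k^2-\tfrac12\Lambda(r_k^2-r_{k+1}^2).
\end{align*}
Letting $t\to\infty$, we get $E_s\le2g_s\tr(x_s-z)+\Lambda r_s^2$. Since $2g_s\tr(x_s-z)=b_s-b_{s+1}+r_s^2$, this reads
\[
E_{s+1}\le b_s-b_{s+1}+\Lambda r_s^2 .
\]
Summing over $s\ge k$ shows that $U_k:=\sum_{s>k}E_s$ is finite and satisfies $U_k\le D^2+\Lambda E_k$. For $k=0$ this gives $U_0-D^2\le\beta\Lambda D^2$. For $k\ge1$ we have $E_k=U_{k-1}-U_k$, so
\[
U_k-D^2\le\frac{\Lambda}{1+\Lambda}(U_{k-1}-D^2).
\]
Hence $U_k\le D^2\big(1+\beta\Lambda e^{-k/(1+\Lambda)}\big)$, and in particular $U_{k_0}\le2D^2$. On the other hand,
\[
U_{k_0}=\sum_{i\ge1}i\,r_{k_0+i}^2\ge\tfrac12N(N+1)\,r_{k_0+N}^2 .\qedhere
\]
\end{proof}

Combining Theorem~\ref{thm:global} with Theorem~\ref{thm:main}, Theorem~\ref{thm:linear}(ii), and Corollary~\ref{cor:seq} gives the following.

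\begin{corollary}[Iteration complexity]\label{cor:total}
In the setting of Theorem~\ref{thm:global}, let $\delta'\in(0,\delta]$ be finite and put $k_1=k_0+\lceil2D/\delta'\rceil$. Then
\[
\|G(x_k)\|\le\delta'\rho^{k-k_1}\quad\text{and}\quad\dist(x_k,\Fix_F)\le K\delta'\rho^{k-k_1}\quad\text{for all }k\ge k_1 .
\]
Moreover, the conclusions of Corollary~\ref{cor:seq} hold for all $k\ge k_0+\lceil2(1+K(0))D/\eta\rceil$. For these $k$, every piece containing $x_k$ also contains $\barx$.
\end{corollary}

\subsection{Tightness of the bounds.}

A shifted operator $F+y$ has the same polyhedra and matrices as $F$. So $K$ is a local error-bound constant, and $\rho$ a local rate, for every shift that has fixed points. The same holds for $K(0)$ and $\rho(0)$ when $y$ is small, because a piece that meets $\Fix_{F+y}$ has $\epsilon_j\le\|y\|$. The next result shows that none of these four constants can be reduced.

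\begin{proposition}[Every piece is attained]\label{prop:sharp}
Let $M_j\ne0$, let $\hat x$ be an interior point of $P_j$, and put $y=G(\hat x)$. Every neighborhood of $\hat x$ contains points $x,x'\notin\Fix_{F+y}$ such that
\[
\dist(x,\Fix_{F+y})=K_j\|G(x)-y\|\quad\text{and}\quad\dist(F(x')+y,\Fix_{F+y})=\rho_j\dist(x',\Fix_{F+y}).
\]
If $j\in\cJ(0)$, then $\hat x$ can be chosen so that $y$ is arbitrarily small.
\end{proposition}

\begin{proof}
The convex set $\Fix_{F+y}=G^{-1}(y)$ agrees with $\hat x+\Null(M_j)$ near $\hat x$, so it is contained in this affine space. Hence $\dist(\hat x+u,\Fix_{F+y})=\|u\|$ for $u\in\range(M_j)$. For small such $u$, the operator $F+y$ maps $\hat x+u$ to $\hat x+(I-M_j)u$. Choose $u\neq0$ with $\|u\|=K_j\|M_ju\|$ to get $x$, and with $\|(I-M_j)u\|=\rho_j\|u\|$ to get $x'$. For the last claim, take $\hat x$ close to $P_j\cap\Fix_F$.
\end{proof}

\begin{example}[Tightness of the radius and of the term $D/\delta$]
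Let $G$ be the projection of $\R$ onto $[-\delta,\delta]$. Then $F$ is $\frac12$-averaged, $K=1$, and the threshold is $\delta$. The inequality $|x|\le K|G(x)|$ holds exactly when $|x|\le K\delta$. From $x_0=D$, the first $\lfloor D/\delta\rfloor$ iterates have residual $\delta$. So the term $2D/\delta$ is tight up to a factor of two.
\end{example}

\begin{example}[Tightness of the delay]
As in~\cite[Ex.~4]{TPVZ}, let $F$ be the average of the identity and the planar rotation by $2\phi$, where $0<\phi<\pi/2$. Then $K=1/\sin\phi$, $\rho=\cos\phi$, $\Lambda=1+\omega^2=K^2$, and $r_k=D\rho^k/K$. Suppose~\eqref{eq:global} holds with some $k_0'$ in place of $k_0$. Taking $N=\lceil K^2\rceil$ gives $\rho^{k_0'+N}\le2/K$, so $k_0'\ge(2-o(1))K^2\log K$ as $\phi\downarrow0$. Our delay is $k_0=(2+o(1))K^2\log K$.
\end{example}

\section{Piecewise linear-quadratic optimization.}\label{sec:opt}

Proximal operators of proper closed convex PLQ functions are piecewise linear~\cite[Prop.~12.30]{RW}. Our results therefore apply to the averaged algorithms considered in~\cite{TPVZ}. We compute the constants for ADMM and DR.

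\subsection{Preliminaries.}

For the problem $\min_x f_1(x)+f_2(x)$ and $\gamma>0$, the DR operator
\begin{equation}\label{eq:DR}
F(w)=w+\prox_{\gamma f_2}\big(2\prox_{\gamma f_1}(w)-w\big)-\prox_{\gamma f_1}(w)
\end{equation}
is $\frac12$-averaged, and its FPI is equivalent to ADMM~\cite{GB}. We write $\iota_X$ for the indicator function of a set $X$, and $\Pi_X$ for the projection onto $X$.

Let $X=\{x:Ax\le b\}$ be nonempty. For a set $J$ of linearly independent rows, put $X_J=\{x\in X:A_Jx=b_J\}$ and $P_J=X_J+A_J\tr\R^{|J|}_+$. By the optimality conditions for projections and Carath\'eodory's theorem, these polyhedra cover $\R^n$. On $P_J$, the operator $\Pi_X$ is affine, and its matrix is the orthogonal projection $N_J$ onto $\Null(A_J)$. We keep only the full-dimensional $P_J$. For these, $\Null(A_J)$ is the subspace parallel to the face $X_J$.

\begin{example}[DR for two polyhedra]\label{ex:polyhedra}
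Let $f_1=\iota_X$ and $f_2=\iota_Y$ for intersecting polyhedra $X$ and $Y$. On each piece, the matrix of $F$ is the DR operator $T$ of two subspaces, parallel to a face of $X$ and a face of $Y$. By~\cite{BBNPW}, $\|T-\Pi_{\Fix_T}\|$, which is $\rho_j$, equals the cosine of the Friedrichs angle between these subspaces. Thus, below the threshold, each DR step contracts at least by the largest such cosine over pairs of faces.
\end{example}

\subsection{ADMM/DR for Linear Optimization.}

Let $A\in\R^{m\times n}$ have rank $m$, with $0<m<n$. Consider
\begin{equation}\label{eq:LP}
\min\{c\tr x:Ax=b,\ x\ge0\},
\end{equation}
and assume it has an optimal solution. The splitting in~\cite{TPVZ} projects onto the whole feasible set at each step. We use $f_1=\iota_{\R^n_+}$ and $f_2(x)=c\tr x+\iota_{\{Ax=b\}}(x)$, for which a step needs only one linear solve with a fixed matrix. Let $\Pi$ be the projection onto $\Null(A)$, and write $w=w^+-w^-$ for the positive and negative parts. Then~\eqref{eq:DR} gives
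\[
G(w)=(I-\Pi)w^+-\Pi w^--v,\qquad v=A^\dagger b-\gamma\Pi c .
\]
So $w$ is a fixed point exactly when $Aw^+=b$ and $c-w^-/\gamma\in\range(A\tr)$. In that case $w^+$ solves~\eqref{eq:LP} and $w^-/\gamma$ is an optimal dual slack.

A \emph{basis} is a set $B$ of $m$ columns with $A_B$ nonsingular. It is \emph{optimal} if it is primal and dual feasible. Let $\bar\chi$ and $\chi^*$ be the maxima of $\|A_B^{-1}A\|$ over all bases and over the optimal bases, respectively. The former is the Dikin--Stewart--Todd condition number.

\begin{theorem}\label{thm:LP}
For the DR operator of~\eqref{eq:LP} and any $\gamma>0$,
\[
K(0)=\chi^*,\quad\rho(0)=\sqrt{1-(\chi^*)^{-2}},\quad K=\sqrt{1+\omega^2}=\bar\chi,\quad\rho=\sqrt{1-\bar\chi^{-2}} .
\]
If $A$ is totally unimodular, $b$ and $c$ are integral, and $\gamma=1$, then $\bar\chi^2\le1+m(n-m)$ and $\delta\ge1/\sqrt n$. In that case, for $0<\varepsilon<1$, the iterates are within distance $\varepsilon$ of $\Fix_F$ after $2\sqrt nD+O(mn\log(n/\varepsilon))$ steps.
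\end{theorem}

\begin{proof}
For $B\subseteq\{1,\dots,n\}$ with complement $\bar B$, let $I_B$ be the projection onto the coordinate subspace $\R^B$. The pieces are the orthants $P_B=\{w:w_B\ge0,\ w_{\bar B}\le0\}$, with
\[
M_B=(I-\Pi)I_B+\Pi I_{\bar B},\qquad
\Null(M_B)=\big(\R^B\cap\Null(A)\big)\oplus\big(\R^{\bar B}\cap\range(A\tr)\big).
\]
Hence $M_B$ is nonsingular exactly when $B$ is a basis. For a basis, $P_B$ meets $\Fix_F$ exactly when $B$ is optimal. By Lemma~\ref{lem:rank}, it suffices to compute the constants of bases.

Order the coordinates as $(B,\bar B)$, and put $T=A_B^{-1}A_{\bar B}$ and $\Sigma=\left(\begin{smallmatrix}0&T\\-T\tr&0\end{smallmatrix}\right)$. If $u=(I+\Sigma)h$, then
\[
I_Bu-h=(Th_{\bar B},-h_{\bar B})\in\Null(A),\qquad I_{\bar B}u-h=-(h_B,T\tr h_B)\in\range(A\tr).
\]
So $M_Bu=h$, that is, $M_B^{-1}=I+\Sigma$. Since $\Sigma$ is skew-symmetric with norm $\|T\|$,
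\[
\omega_B=\|T\|,\qquad K_B^2=1+\|T\|^2=\|A_B^{-1}A\|^2,\qquad\rho_B^2=\|\Sigma(I+\Sigma)^{-1}\|^2=1-K_B^{-2}.
\]
This proves the first claim.

In the totally unimodular case, Cramer's rule shows that each $T$ has entries in $\{0,\pm1\}$. Hence $\|T\|^2\le m(n-m)$. To bound $\delta$, let $B$ be any subset. Choose a basis $B'$ such that $B'\cap B$ is a maximal independent subset of the columns in $B$. Expressing the columns in $B\setminus B'$ through those in $B'\cap B$ gives $|B|-\rank(A_B)$ independent vectors that span $\R^B\cap\Null(A)$. The $m-\rank(A_B)$ rows of $A_{B'}^{-1}A$ indexed by $B'\setminus B$ span $\R^{\bar B}\cap\range(A\tr)$.

All these vectors $u$ have entries in $\{0,\pm1\}$. Also $u\tr v$ is an integer: it equals $-u\tr c$ for the first kind, and an entry of $A_{B'}^{-1}b$ for the second. Recall that $\ell_B$ is the norm of the projection of $v$ onto $\Null(M_B)$. If $\ell_B>0$, then $u\tr v\ne0$ for one of these vectors, so $\ell_B\ge|u\tr v|/\|u\|\ge1/\sqrt n$. The iteration bound follows from Corollary~\ref{cor:total} with $\delta'=1/\sqrt n$.
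\end{proof}

\subsection{ADMM/DR for Quadratic Optimization.}

Let $Q\neq0$ be symmetric positive semidefinite with largest eigenvalue $L$. Consider
\begin{equation}\label{eq:QP}
\min\{\tfrac12x\tr Qx+c\tr x:x\in X\},\qquad X=\{x:Ax\le b\},
\end{equation}
and assume it has an optimal solution. As in~\cite{TPVZ}, take $f_1=\iota_X$ and let $f_2$ be the objective. Then~\eqref{eq:DR} gives
\begin{equation}\label{eq:GQP}
G(w)=(I+\gamma Q)^{-1}(\gamma Qx+w-x+\gamma c),\qquad x=\Pi_X(w).
\end{equation}
For $\gamma=1/(2L)$, it is stated in~\cite[Thm.~7]{TPVZ} that~\eqref{eq:EB} holds with $K_F\le6L/\lambda^+_{\min}(Q)$, where $\lambda^+_{\min}$ is the smallest positive eigenvalue. The proof bounds the $r$th largest eigenvalue of $Q$ below by $\lambda^+_{\min}(Q)$, for an $r$ that may exceed $\rank(Q)$. The statement itself can fail when $Q$ is singular.

\begin{example}[The constraints affect the constant]
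Let $Q=\operatorname{diag}(0,1)$, $c=0$, and $\gamma=\frac12$. Let $X$ be the line spanned by $u=(\cos\phi,\sin\phi)$, where $0<\phi<\pi/2$. If $G(w)=0$, then $0=x\tr(\gamma Qx+w-x)=\gamma x\tr Qx$, so $x=0$ and $w=0$. Thus $\Fix_F=\{0\}$. Since $\|G(tu)\|=\frac13|t|\sin\phi$, every valid constant satisfies $K_F\ge3/\sin\phi$. This is unbounded as $\phi\downarrow0$, although $L/\lambda^+_{\min}(Q)=1$.
\end{example}

The remedy is to measure the conditioning of $Q$ along the faces of $X$. Let $\mu$ be the smallest positive eigenvalue among the matrices $N_JQN_J$, with $\mu=L$ if they all vanish, and put $\kappa=L/\mu$. If $Q$ is positive definite, then $\kappa$ is at most its condition number. In that case faster rates are known~\cite{GB}, so the next theorem is mainly of interest for singular $Q$.

\begin{theorem}\label{thm:QP}
For the DR operator of~\eqref{eq:QP} with $\gamma=1/L$,
\[
K\le2\kappa,\qquad\rho\le\sqrt{1-\frac1{2\kappa}},\qquad\omega\le2\sqrt\kappa .
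\]
Each level $\ell_J$ is the norm of the projection of $c/L$ onto $\Null(Q)\cap\Null(A_J)$, and so does not involve $b$. In particular, if $c\in\range(Q)$, as in constrained least squares, then $\delta=\infty$. The error bound and the linear rate then hold on all of $\R^n$.
\end{theorem}

\begin{proof}
Fix a piece $J$. Write $N=N_J$ and $\bar Q=Q/L$, so that $0\preceq\bar Q\preceq I$. By~\eqref{eq:GQP}, the matrix of the piece is $M=(I+\bar Q)^{-1}(\bar QN+I-N)$. For $u\in\R^n$ put $a=Nu$, $a'=u-a$, $h=Mu$, and $y=a-h$. Then
\begin{equation}\label{eq:QPrel}
(I+\bar Q)h=\bar Qa+a',\quad\text{or equivalently}\quad a'=h-\bar Qy .
\end{equation}
Since $a\tr a'=0$, we have $y\tr\bar Qy=(a-h)\tr(h-a')=u\tr h-\|h\|^2$. In particular $\|h\|^2\le u\tr h$. Substituting $a=y+h$ and $a'=h-\bar Qy$ gives
\begin{equation}\label{eq:QPkey}
a\tr\bar Qa+\|a'\|^2=y\tr\bar Qy+\|\bar Qy\|^2+h\tr\bar Qh+\|h\|^2\le2u\tr h .
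\end{equation}
So $Mu=0$ implies $a'=0$ and $Qa=0$, and the converse is clear. Thus $\Null(M)=\Null(Q)\cap\Null(A_J)$.

Now let $u\in\range(M)=\Null(M)^\perp$, and put $C=N\bar QN$. The vector $a$ is orthogonal to $\Null(N)\oplus\Null(M)=\Null(C)$. Hence $a\tr\bar Qa=a\tr Ca\ge\|a\|^2/\kappa$, and~\eqref{eq:QPkey} yields $\|u\|^2\le2\kappa\,u\tr h$. It follows that
\[
\|u\|\le2\kappa\|h\|\quad\text{and}\quad\|u-h\|^2\le\|u\|^2-u\tr h\le\Big(1-\frac1{2\kappa}\Big)\|u\|^2 .
\]
These are the bounds on $K$ and $\rho$.

Applying $N$ to~\eqref{eq:QPrel} gives $Ca=N(I+\bar Q)h$, so $a=C^\dagger(I+\bar Q)h$. Hence $u=Wh$ with $W=I+\bar Q+(I-\bar Q)C^\dagger(I+\bar Q)$, and so $M^\dagger=\Pi_JW\Pi_J$, where $\Pi_J$ projects onto $\range(M)$. The skew-symmetric part of $W$ is $C^\dagger\bar Q-\bar QC^\dagger$, and
\[
\|\bar QC^\dagger\|^2=\|C^\dagger\bar Q^2C^\dagger\|\le\|C^\dagger\bar QC^\dagger\|=\|C^\dagger\|\le\kappa .
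\]
Therefore $\omega\le2\sqrt\kappa$.

Finally, let $w\in P_J$ and $z\in\Null(M)$. Since $w-\Pi_X(w)\in\range(A_J\tr)$, equation~\eqref{eq:GQP} gives $z\tr G(w)=z\tr c/L$. This proves the formula for $\ell_J$.
\end{proof}

\section{Final Remarks.}\label{sec:final}

For a piecewise linear averaged operator, the matrices of the pieces control the error-bound constant, the linear rate, and the delay $k_0$. The vectors $v_j$ and the polyhedra enter the iteration bound only through $D$ and $\delta$.

Two restrictions should be kept in mind. First, the error bound in Theorem~\ref{thm:old} holds without nonexpansiveness, and by Example~\ref{ex:needed} ours does not. This excludes none of the averaged algorithms to which that theorem is applied. Second, our constants are maxima over what may be exponentially many pieces. They are optimal over shifts of the operator, but a particular instance or starting point may behave better. It would be useful to know whether $k_0$ can be bounded using only the pieces that a given sequence of iterates visits.

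\end{document}
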